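# Predictive Complexity as the Variation of a Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every mixable loss function defines a predictive complexity of binary sequences, and the logarithmic loss gives a variant of Kolmogorov complexity. We describe how the complexity of an individual sequence depends on the loss function.

We prove that every sequence determines one path in a metric space whose Wiener–Young variations approximate, within a factor 2, the predictive complexities of the sequence for all symmetric loss functions simultaneously. Kolmogorov complexity corresponds to the length of the path, and square-loss complexity bounds the number of its steps. The error terms are small in the range where these two complexities are far apart. The factor 2 is optimal. Conversely, the upward variations of any integer-valued path are realized by some sequence. As a consequence, the logarithmic loss splits into about $\log\log n$ parts, each of which has almost the full Kolmogorov complexity on the same sequence of length $n$.

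## 1 Introduction

In on-line prediction the bits $x_1,x_2,\dots,x_n$ of a sequence $x$ are revealed one at a time. Before each bit a predictor announces a number $p\in[0,1]$, and afterwards it pays $\lambda(x_i,p)$. For mixable loss functions $\lambda$, Vovk and Watkins [10] defined the predictive complexity $KG^\lambda(x)$. Up to an additive constant, it bounds from below the total loss of every algorithm on $x$. For the logarithmic loss it equals the Kolmogorov complexity $K(x)$ up to $O(\log n)$.

One sequence therefore has infinitely many complexities, and a basic problem is to find how they are related. For two loss functions, Kalnishkan [6] described the linear inequalities. Vyugin and V'yugin [11] obtained non-linear ones, and showed that the largest ratio of $K(x)$ to the square-loss complexity $KG^{sq}(x)$ is asymptotically $\log n$. Several loss functions are compared in [8], but for the asymptotic loss per element on a language. For random sources, predictive complexity is given by a generalized entropy [7], [4], which is additive on proper loss functions. Individual sequences need not behave in this way: Bauwens [1] showed that the on-line complexities of the odd and of the even bits can both be close to $K(x)$.

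We study the whole function $\lambda\mapsto KG^\lambda(x)$ for an arbitrary sequence $x$. A loss function is summarized by its *profile* $\varphi_\lambda(j)$, the price of an event of probability about $2^{-j}$. We show that $x$ is summarized by a path, and that $KG^\lambda(x)$ is approximately the $\varphi_\lambda$-variation of this path. The approximation factor does not depend on the number of loss functions. We also prove a converse, so the description is complete up to constant factors for profiles that satisfy a doubling condition.

The results concern symmetric loss functions and the range in which the non-linear effects of [11] appear. The additive errors are $o(K(x))$ when $K(x)\ge n^{\Omega(1)}$ and $K(x)/KG^{sq}(x)$ grows faster than $(\log\log n)^2$. For smaller ratios we obtain no new information.

The proofs use several known ideas. Dividing an enumerable set into classes by counting goes back to the Kolmogorov–Levin theorem [13]. Our levels refine the rank of a binary tree [2]. The construction that waits for a complexity to decrease and then chooses where to branch follows the method of [1]. Proposition 6 is a discrete form of a theorem of Freeman [3] and uses the subdivisions of Herron and Meyer [5].

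The main results are stated in Section 3. They are proved in Section 4, with the longer arguments in the Appendix.

## 2 Predictive complexity

Logarithms are binary. Finite binary sequences are the nodes of a tree with root $\Lambda$, and $u\preceq v$ means that $u$ is a prefix of $v$. The length $n$ is assumed to be large, and $L=\lceil\log n\rceil$.

A loss function $\lambda(\sigma,p)$ takes values in $[0,\infty]$. We assume that $2^{-\lambda(\sigma,p)}$ is a computable function of $p\in[0,1]$, and denote by $K(\lambda)$ the length of a shortest program for it. All our loss functions satisfy three restrictions.

- 1) $\lambda(0,0)=\lambda(1,1)=0$.
- 2) $\lambda(0,p)=\lambda(1,1-p)$.
- 3) For all $p,q,\theta\in[0,1]$ there is an $r$ such that $2^{-\lambda(\sigma,r)}\ge\theta2^{-\lambda(\sigma,p)}+(1-\theta)2^{-\lambda(\sigma,q)}$ for both $\sigma$.

Restriction 3) is mixability with learning rate $\ln 2$. Any mixable loss satisfies it after multiplication by a constant. The logarithmic and square losses satisfy 1)–3).

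A *measure of predictive complexity* is a function $G$ with values in $[0,\infty]$, semicomputable from above, such that $G(\Lambda)=0$ and for every $u$ there is a $p$ with $G(u\sigma)\ge G(u)+\lambda(\sigma,p)$ for both $\sigma$. The optimal measure of [10] is a mixture of an effective list of measures. We run that construction with a program for $\lambda$ as input, which gives the following form of the result.

**Proposition 1** [10] *There is a measure $KG^\lambda$, semicomputed by a program of length $O(K(\lambda))$, such that $KG^\lambda(x)\le G(x)+O(\kappa+K(\lambda))$ for every measure $G$ semicomputed by a program of length $\kappa$.*

When $n$ is given, we call $\lambda$ *simple* if $K(\lambda)\le\log n$. Every fixed loss function is simple for large $n$.

The *profile* of $\lambda$ is
$$\varphi_\lambda(j)=\min_p\bigl(\lambda(1,p)+2^j\lambda(0,p)\bigr),\qquad j\ge0 .$$
For $t\ge0$ it satisfies
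$$0\le\varphi_\lambda(j)\le\varphi_\lambda(j+t)\le\varphi_\lambda(j)+t,\qquad\varphi_\lambda(0)\le2. \tag{1}$$
Indeed, apply 3) to an optimal $p$, with $q=0$ and $\theta=2^{-t}$. Then $\lambda(1,r)\le\lambda(1,p)+t$, and $\lambda(0,r)\le\theta\lambda(0,p)$ by the inequality of arithmetic and geometric means. Mixing $0$ and $1$ with equal weights gives a prediction whose two losses are at most 1.

The profile of the square loss is at most 1. The profile of the logarithmic loss lies between $j$ and $j+2$. Further examples come from the integral representation of proper losses [9]. For a weight $w(r)=w(1-r)\in[0,1]$ put
$$\lambda_w(1,p)=\lambda_w(0,1-p)=\frac1{\ln2}\int_p^1\frac{w(r)}r\,dr .$$
The weight $w=1$ gives the logarithmic loss. The curve $X=2^{-\lambda_w(0,p)}$, $Y=2^{-\lambda_w(1,p)}$ has slope $-(1-p)Y/(pX)$, and the logarithmic derivative of this slope is $(w-1)/(p(1-p))\le0$. So the curve is concave, which is restriction 3). The minimum in the profile is attained at $p=1/(1+2^j)$, and hence
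$$0\le\varphi_{\lambda_w}(j)-\int_0^jw(2^{-i})\,di\le3. \tag{2}$$

For non-negative numbers $d(b,a)$, where $0\le b<a\le k$, define
$$\mathrm{Var}_\lambda(d)=\max_{0\le t_0<\dots<t_q\le k}\ \sum_{i=1}^q\varphi_\lambda\bigl(d(t_{i-1},t_i)\bigr).$$
A *path with $k$ steps* is a sequence $P=(P_0,\dots,P_k)$ of points of a metric space. Taking $d(b,a)=\mathrm{dist}(P_b,P_a)$ gives its Wiener–Young *variation* $\mathrm{Var}_\lambda(P)$; see [12]. For a sequence of numbers $U=(U_0,\dots,U_k)$, taking $d(b,a)=\max(U_a-U_b,0)$ gives its *upward variation* $\mathrm{Var}^+_\lambda(U)$. We write $cP$ and $cU$ when all distances are multiplied by $c$.

## 3 Summary of results

Fix a rational $\epsilon\in(0,1)$. The constants in $O(\cdot)$ depend only on $\epsilon$. For a path with $k$ steps the error term is
$$\Delta=k(\log\log n)^2+2^{c(\log\log n)^2},$$
where $c$ depends only on $\epsilon$. The second summand is $n^{o(1)}$.

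**Theorem 1** *For every sequence $x$ of length $n$ there is a path $P$ with $k\le4KG^{sq}(x)+4$ steps and diameter at most $\log(n+1)$ such that, for all simple $\lambda$,*
$$\tfrac12\mathrm{Var}_\lambda\bigl((1-\epsilon)P\bigr)-O(\Delta)\le KG^\lambda(x)\le\mathrm{Var}_\lambda(P)+O(\Delta).$$

For the logarithmic loss the variation is the length of $P$, up to $2k$. Thus the factor $\log n$ of [11] is the largest possible length of a step.

**Theorem 2** *Let $U_0,\dots,U_k$ be integers in $[0,J]$, where $k\ge1$, and let $n\ge(k+1)^24^J$. Then there is a sequence $x$ of length $n$ such that, for all simple $\lambda$,*
$$\mathrm{Var}^+_\lambda\bigl((1-\epsilon)U\bigr)-O(\Delta)\le KG^\lambda(x)\le\mathrm{Var}^+_\lambda(U)+O(\Delta).$$

At the cost of worse constants, Theorem 1 holds with the same kind of path as Theorem 2.

**Theorem 3** *There is an absolute constant $C$ with the following property. For every $x$ of length $n$ there are integers $U_0,\dots,U_k$ in $[0,\log n]$, with $k=O(KG^{sq}(x)+1)$, such that, for all simple $\lambda$,*
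$$\tfrac1{10}\mathrm{Var}^+_\lambda(U)-O(\Delta)\le KG^\lambda(x)\le\mathrm{Var}^+_\lambda(CU)+O(\Delta).$$

Consider the loss functions whose ratios $\varphi_\lambda(2j)/\varphi_\lambda(j)$ have a common bound. For them, rescaling a path changes the variation by a bounded factor. On this class, Theorems 2 and 3 show that the functions $\lambda\mapsto KG^\lambda(x)$ are exactly the functions $\lambda\mapsto\mathrm{Var}^+_\lambda(U)$, up to constant factors and the error term.

Two corollaries show when an additive description by entropy remains valid. Call $\lambda$ *concave* if its profile differs by at most 4 from a non-negative non-decreasing concave function. Examples are the logarithmic loss, its truncations, and losses with profile growing like $j^\alpha$, where $0<\alpha<1$.

**Corollary 1** *Let $s_1,\dots,s_k$ be the lengths of the steps of the path in Theorem 1. For all simple concave $\lambda$,*
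$$\frac{1-\epsilon}2\sum_t\varphi_\lambda(s_t)-O(\Delta)\le KG^\lambda(x)\le\sum_t\varphi_\lambda(s_t)+O(\Delta).$$
*Neither here nor in Theorem 1 can $\frac12$ be replaced by a larger constant independent of $\epsilon$.*

Without concavity, additivity fails by an unbounded factor.

**Corollary 2** *For all large $n$ the logarithmic loss is a sum $\lambda_0+\dots+\lambda_m$ of simple loss functions, with $m=\Omega(\log\log n)$, such that some $x$ of length $n$ satisfies $K(x)\ge n^{1/4}$ and*
$$KG^{\lambda_i}(x)\ge(1-\epsilon)K(x),\qquad i=1,\dots,m .$$
*The order $\log\log n$ is optimal: for every decomposition into $m+1$ simple loss functions and every $x$, with $\Delta$ as in Theorem 1,*
$$\sum_iKG^{\lambda_i}(x)=O\bigl((K(x)+\Delta)\log\log n+m\Delta\bigr).$$

## 4 Inequalities between complexity and variation

We first prove a lower and an upper estimate of predictive complexity on sets of a special shape. We write $\varphi$ for $\varphi_\lambda$.

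A set *branches off* a sequence $\pi$ at a node $u\prec\pi$ if all its elements extend the child of $u$ that is not on $\pi$. We define *trees* by induction. A tree with no parameters is one sequence of length $n$. An $(N_1,\dots,N_q)$-tree is a union of $N_q$ trees with parameters $(N_1,\dots,N_{q-1})$ that branch off one sequence at different nodes. If $N_q=1$, any $(N_1,\dots,N_{q-1})$-tree is allowed.

**Proposition 2** *The average of $2^{-KG^\lambda(y)}$ over the elements $y$ of an $(N_1,\dots,N_q)$-tree is at most $2^{4q-\sum_i\varphi(\log N_i)}$.*

*Proof.* Put $G=KG^\lambda$. Let $u\preceq u_1\prec\dots\prec u_N\prec\pi$, and let $z_i$ be the child of $u_i$ that is not on $\pi$. We show that
$$\frac1N\sum_i2^{-G(z_i)}\le12\cdot2^{-G(u)-\varphi(\log N)}. \tag{3}$$
The proposition then follows by induction on $q$. The case $N_q=1$ is covered by $\varphi(0)\le2$.

Let $e_i$ and $g_i$ be the losses of the prediction of $G$ at $u_i$, on $z_i$ and on the other child respectively. Then
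$$G(z_i)\ge G(u)+g_1+\dots+g_{i-1}+e_i .$$
Put $\rho_i=\min(1,\max(g_i,1/N))$. We have $\varphi(\log(1/\rho_i))\le e_i+2$. For $g_i\le1$ this follows from symmetry and the definition of the profile, and for $g_i>1$ from (1). Hence (1) gives $2^{-e_i}\le4N\rho_i2^{-\varphi(\log N)}$.

Since $\rho_i\le1/N+2(1-2^{-g_i})$, telescoping gives $\sum_i\rho_i2^{-g_1-\dots-g_{i-1}}\le3$. This proves (3). □

Let $B$ be a set of sequences of length $n$. A *level function* assigns a level in $\{0,\dots,k\}$ to every prefix of an element of $B$, subject to two conditions. The level does not increase from a node to its child, and every node has at most one child of its own level. The nodes then split into maximal chains of constant level, which we call *spines*. The level function is *bounded by $d$* if, for all $b<a$, the nodes of any spine of level $a$ have in total at most $2^{d(b,a)}$ children of level $b$.

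**Proposition 3** *Suppose that $B$ is enumerated by a program of length $\kappa$ and has a level function bounded by $d$, with $k\le n$. Then for all $y\in B$ and all simple $\lambda$,*
$$KG^\lambda(y)\le\mathrm{Var}_\lambda(d)+O(k\log L+\kappa+L).$$

*Proof.* We may assume that $d\le L+1$. We first define a strategy, which need not be computable.

At a node with one child in the prefix tree of $B$, the strategy predicts that child and loses nothing. At a node with two children of lower level, it makes a prediction with both losses at most 1. At a node with children of levels $a$ and $b$, where $a$ is its own level, put
$$j=d(b,a)+(a-b)+\log L .$$
The strategy makes a prediction that loses at most $\varphi(j)$ on the child of level $b$ and at most $2^{-j}\varphi(j)$ on the other child.

By (1), the total loss for staying on one spine is at most
$$\sum_{i\ge1}2^{-i}\,\frac{L+i+\log L+3}{L}=O(1).$$
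Passing from level $a$ to level $b$ costs at most $\varphi(d(b,a))+(a-b)+\log L$. So the loss on every element of $B$ is at most some integer $v=\mathrm{Var}_\lambda(d)+O(k\log L+1)$.

Put $R(y)=0$ for $y\in B$, and $R(u)=-\infty$ if $u$ has no extension in $B$. For the other nodes put
$$R(u)=\min_p\max_\sigma\bigl(\lambda(\sigma,p)+R(u\sigma)\bigr),$$
where the maximum is over the children that have extensions in $B$. The function $R$ increases as $B$ is enumerated, so it is semicomputable from below. The strategy above shows that $R(\Lambda)\le v$. Therefore $v-R$, with its value at $\Lambda$ replaced by 0, is a measure of predictive complexity. Its program has length $O(\kappa+L)$, and Proposition 1 applies. □

To treat all loss functions together we use a *grid*. It consists of 0 and the numbers $(1-\epsilon)^{-i}\le L$, where $i\ge0$. For $0\le z\le L$ let $[z]$ be the largest grid point not exceeding $z$. Then
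$$(1-\epsilon)z-1\le[z]\le z. \tag{4}$$
A *type* is a function from the grid to $\{0,\dots,L+2\}$. The type of $\lambda$ is $\lfloor\varphi_\lambda\rfloor$. The grid has $O(\log L)$ points, so the number of types is $M=2^{O(\log^2L)}$.

The main step is the following statement about arbitrary enumerable sets.

**Proposition 4** *Let $A$ be a set of sequences of length $n$ enumerated by a program of length $\kappa$, and let $x\in A$. There are a path $P$ with $k\le n$ steps and diameter at most $\log(n+1)$, and a set $B\subseteq A$ containing $x$, with the following properties.*

- *(i) $k\le4\max_{y\in A}KG^{sq}(y)$.*
- *(ii) $B$ is enumerated by a program of length $O(\kappa+k\log^2L+L)$ and has a level function bounded by $\mathrm{dist}(P_b,P_a)$.*
- *(iii) For every $\lambda$, the set $A$ contains an $(N_1,\dots,N_q)$-tree and an $(N'_1,\dots,N'_{q'})$-tree, with $q,q'\le k$, such that*
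$$\mathrm{Var}_\lambda((1-\epsilon)P)\le\sum_i\varphi([\log N_i])+\sum_i\varphi([\log N'_i])+O(k).$$

*Sketch of the proof.* When a sequence is enumerated, we move from its end towards the root. We stop whenever we meet a branch leading to an earlier sequence with the same record so far, and at each stop we add the counts of side branches to the record. The set $B$ consists of the sequences with the same complete record as $x$. The counts are submultiplicative along a spine, and this produces a metric. The full proof is in Section 5.1. □

*Proof of Theorem 1.* For every type that occurs among the simple loss functions, choose a representative $\lambda'$ of that type with the least value of $KG^{\lambda'}(x)$. Let $A$ consist of the sequences $y$ of length $n$ such that $KG^{\lambda'}(y)<\lfloor KG^{\lambda'}(x)\rfloor+1$ for every representative and also for the square loss. This set is enumerated by a program of length $O(ML)$.

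Apply Proposition 4. Item (i) bounds $k$. Item (ii) and Proposition 3 give the upper estimate.

Let $\lambda$ be simple, and let $\lambda'$ represent its type. By Proposition 2, every $(N_1,\dots,N_q)$-tree in $A$ has an element $y$ with $KG^{\lambda'}(y)\ge\sum_i\varphi_{\lambda'}(\log N_i)-4q$. Therefore
$$\sum_i\varphi_\lambda([\log N_i])\le KG^{\lambda'}(x)+5q+1\le KG^\lambda(x)+5q+1 .$$
Item (iii) now gives the lower estimate. □

We turn to the construction of sequences with prescribed complexities. Suppose that a finite set of *colours* is given. Each colour $\gamma$ has a set of *cuts* in $\{0,\dots,k\}$, which includes $0$ and $k$, and positive integers $m_\gamma(1),\dots,m_\gamma(k)\le n$. If its cuts are $t_0<\dots<t_q$, its *word* is $(N_1,\dots,N_q)$, where
$$N_i=\prod_{t_{i-1}<t\le t_i}m_\gamma(t).$$

An auxiliary algorithm, specified below, gradually gives colours to some sequences of length $n$. A *call of level $t$ with start $u$* works as follows.

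- If $t=0$, it outputs the sequence $u10\dots0$ of length $n$ and waits until this sequence receives some colour $\gamma$.
- If $t>0$, it sets $v=u1$. It repeatedly makes a call of level $t-1$ with start $v$ and replaces $v$ by the exit of that call. It stops when some colour $\gamma$ has been returned $m_\gamma(t)$ times.

In both cases the call returns $\gamma$. If $t$ is a cut of $\gamma$, the call is *closed* and its *exit* is $u0$. Otherwise it is *open* and its exit is $v$. The main call has level $k$ and start $\Lambda$.

The *trunk* of a call of positive level consists of the nodes $z$ with $u1\preceq z\prec v$, for the current $v$. The *segment* of a closed call is its start alone. The segment of an open call is its start followed by its trunk. Thus a trunk is the concatenation of the segments of the finished subcalls, and each of its nodes is the start of a call.

**Proposition 5** *Let the colours, cuts and numbers $m_\gamma(t)$ be given by a program of length $\kappa$. Suppose that the following bounds hold however the sequences are coloured.*

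- *Every trunk contains at most $Q$ starts of each level, where $Q\ge1$ and $(k+1)^2Q\le n$.*
- *The trunk of a call of level $a$ contains at most $2^{d(b,a)}$ starts of closed calls of level $b$, where $d(b,a)\ge0$ is non-decreasing in $a$.*

*Then there is an $x$ of length $n$ such that, for all simple $\lambda$ and the word $(N_1,\dots,N_q)$ of every colour,*
$$\sum_i\varphi(\log N_i)-O(k+L)\le KG^\lambda(x)\le\mathrm{Var}_\lambda(d)+O(k\log L+\kappa+L).$$

*Proof.* We first specify the colouring. Choose an integer constant $c_0$ such that, for simple $\lambda$ and integers $v\le n^2$, the set of $y$ of length $n$ with $KG^\lambda(y)<v$ is enumerated by a program shorter than $c_0L$.

For each colour $\gamma$, run all programs shorter than $c_0L$. Stop a program just before its set would contain a fraction at least $2^{-c_0L}$ of some tree whose parameters are the word of $\gamma$. Give the colour $\gamma$ to all sequences enumerated in this way. Then no such tree is entirely of colour $\gamma$.

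By Proposition 2 and Markov's inequality, the program for $\lambda$ and
$$v=\Bigl\lfloor\sum_i\varphi(\log N_i)-4q-c_0L\Bigr\rfloor$$
is never stopped. Hence a sequence that never receives a colour satisfies the lower estimate.

The start of any call has length at most $k(1+kQ)<n$, so the procedure is well defined. Suppose that a call of level $t$ returns $\gamma$, and let $t_i$ be the last cut of $\gamma$ with $t_i\le t$. We claim that $\prod_{t_i<s\le t}m_\gamma(s)$ trees of colour $\gamma$ with parameters $(N_1,\dots,N_i)$ branch off its exit at different nodes of its segment.

This is clear for $t=0$. For $t>0$, the $m_\gamma(t)$ subcalls that returned $\gamma$ supply their trees along disjoint parts of the trunk. If $t$ is not a cut, this proves the claim. If $t$ is a cut, these trees form one tree with one more parameter, and it branches off $u0$ at $u$.

It follows that the main call never returns. Each call makes a bounded number of subcalls, so some call of level 0 waits forever. Let $x$ be its output.

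For the upper estimate, let $B$ be the set of all outputs. After a call with start $u$ is closed, no further output extends $u1$. Define the level of a node $z$ as the least level of a closed call whose start $u$ satisfies $u1\preceq z$, and as $k$ if there is no such call. Only starts of closed calls can have two children. At the start $u$ of a closed call of level $b$, the child $u1$ has level $b$, which is lower than the level of $u$. So this is a level function.

A spine of level $a$, where $0<a<k$, follows the trunk of a closed call of level $a$. The spine of level $k$ follows the trunks of the unfinished calls, one of each level. The level function is therefore bounded by $d(b,a)+(a-b)$. It remains to apply Proposition 3 and (1). □

Theorem 2 follows from Proposition 5 with one colour for each type. The cuts of a colour form an optimal partition of $U$ for that type. The details are in Section 5.2.

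The next proposition is proved in Section 5.3.

**Proposition 6** *For every path $P$ with $k$ steps there is a sequence $U$ of $4k+2$ integers in $[0,\mathrm{diam}\,P+1]$ such that, for all $\lambda$ and an absolute constant $C$,*
$$\mathrm{Var}^+_\lambda(U)\le5\,\mathrm{Var}_\lambda(P)+O(k+1),\qquad\mathrm{Var}_\lambda(2P)\le\mathrm{Var}^+_\lambda(CU)+O(k).$$

*Proof of Theorem 3.* Take $P$ from Theorem 1 with $\epsilon=\frac12$, and apply Proposition 6 to $\frac12P$. □

*Proof of Corollary 1.* A non-negative concave function $\psi$ is subadditive and satisfies $\psi((1-\epsilon)j)\ge(1-\epsilon)\psi(j)$. So the inequalities follow from Theorem 1 and the triangle inequality.

To prove optimality, put $R=\lceil\log L\rceil$, $\alpha=R^4$ and $\beta=R^5$. Let $k$ be a multiple of $R$ of order $n^{1/3}$. We use two colours. The first has a cut at every $t$, and $m_1(t)=2^\alpha$. The second has cuts at the multiples of $R$, and $m_2(t)=2^\beta$.

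A call has at most $2^{\beta+1}$ subcalls, and every finished call of level divisible by $R$ is closed. So we can take $Q=2^{R(\beta+1)}=n^{o(1)}$. A closed call of any other level has the first colour. So we can take
$$d(b,a)=\begin{cases}(a-b)(\beta+1)&\text{if $R$ divides $b$,}\\ \alpha+(a-b-1)(\beta+1)&\text{otherwise.}\end{cases}$$

Let $w_1$ be the indicator of $\min(r,1-r)\ge2^{-\alpha}$, and let $w_2=(w_1+1/R)/2$. By (2), the corresponding losses $\lambda_1,\lambda_2$ are concave, with profiles
$$\varphi_1(j)=\min(j,\alpha)+O(1),\qquad\varphi_2(j)=\tfrac12\bigl(\min(j,\alpha)+j/R\bigr)+O(1).$$
We have $\varphi_2(d(b,a))\le(\frac12+o(1))(a-b)\alpha$, with an additional $\alpha/2$ when $R$ divides $b$. Proposition 5 gives an $x$ with $KG^{sq}(x)=O(kR)$ and
$$KG^{\lambda_1}(x)\ge(1-o(1))k\alpha,\qquad K(x)\ge(1-o(1))k\alpha R,\qquad KG^{\lambda_2}(x)\le(\tfrac12+o(1))k\alpha .$$

Consider any path with $O(KG^{sq}(x)+1)$ steps that satisfies the upper estimate for $\lambda_1$ and for the logarithmic loss. Its error term is $o(k\alpha)$. So its steps satisfy $\sum_t\varphi_2(s_t)\ge(1-o(1))k\alpha$, which is at least $(2-o(1))KG^{\lambda_2}(x)$. □

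*Proof of Corollary 2.* Put $s=\lceil\log^3L\rceil$ and $j_i=s\lceil1/\epsilon\rceil^i$. Let $m$ be the largest index with $j_m\le L/8$, so that $m=\Omega(\log L)$. For $1\le i\le m$, let the weight of $\lambda_i$ be the indicator of $2^{-j_i}\le\min(r,1-r)<2^{-j_{i-1}}$. Give the remaining weight to $\lambda_0$. By (1) and (2), $\varphi_{\lambda_i}((1-\epsilon)j_i)\ge(1-2\epsilon)j_i$.

Let $U$ consist of $\lceil n^{1/4}\rceil$ copies of $0,s,2s,\dots,j_m$, and put $T=\lceil n^{1/4}\rceil j_m$. Theorem 2 applies, with error term $o(T)$. For the logarithmic loss it gives
$$(1-\epsilon-o(1))T\le K(x)\le(1+o(1))T .$$
Dividing each copy into rises of size $j_i$ gives $KG^{\lambda_i}(x)\ge(1-2\epsilon-o(1))T$. Replacing $\epsilon$ by $\epsilon/3$ proves the first statement.

For an arbitrary decomposition we have $\sum_i\varphi_{\lambda_i}(j)\le j+2$. Put
$$\theta_i=2\sum_{r=0}^{\lceil\log(L+1)\rceil}2^{-r}\varphi_{\lambda_i}(2^r).$$
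Then $\sum_i\theta_i=O(\log L)$, and $\varphi_{\lambda_i}(j)\le\theta_ij+3$ for $j\le L+1$. By Theorem 1, $KG^{\lambda_i}(x)$ is at most $\theta_i$ times the length of $P$, plus $O(\Delta)$. The same theorem shows that this length is $O(K(x)+\Delta)$. Summing over $i$ proves the second statement. □

## 5 Appendix

### 5.1 Proof of Proposition 4

**Forks and records.** Enumerate $A$ without repetitions. When $y$ appears, we compute a number $k(y)$, prefixes
$$y=f_0(y)\succ f_1(y)\succ\dots\succ f_{k(y)}(y),$$
called *forks*, and *records* $r_1(y),\dots,r_{k(y)+1}(y)$.

Suppose that the forks and records of $y$ are defined up to index $a$. For $b\le a$, call $y'$ a *$b$-relative* of $y$ if three conditions hold: $y'$ is $y$ or was enumerated earlier, $k(y')\ge b$, and $r_i(y')=r_i(y)$ for $1\le i\le b$. Call a node *$b$-marked for $y$* if it is a prefix of $f_b(y')$ for some $b$-relative $y'$ of $y$.

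Let $f_{a+1}(y)$ be the longest proper prefix of $f_a(y)$ whose child off $y$ is $a$-marked for $y$. If there is none, put $k(y)=a$ and $f_{a+1}(y)=\Lambda$. This last value is not counted as a fork.

In both cases we count side branches. For $b\le a$ and a sequence $\pi\succeq f_{a+1}(y)$ of length $n$, count the nodes $u$ with $f_{a+1}(y)\preceq u\prec\pi$ whose child off $\pi$ is $b$-marked for $y$. Let $N_y(b,a+1)$ be the maximum of these counts and of 1. The record $r_{a+1}(y)$ is the list of the numbers
$$[\log N_y(b,a+1)],\qquad\max(0,a-L)\le b\le a .$$

A $b$-marked node is also $(b-1)$-marked, so this list is monotone. It has at most $L+1$ entries, taken from a grid of $O(\log L)$ points. Hence it can be written with $O(\log^2L)$ bits.

Put $k=k(x)$. Let $B$ consist of the $y\in A$ that have $k(y)=k$ and the same $k+1$ records as $x$. The program enumerating $B$ has the length required in (ii). Denote the recorded numbers of $x$ by $D(b,a)$.

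**The path.** For $0\le b<a\le k$ put
$$\omega(b,a)=\log\Bigl(1+\max_{y\in B}N_y(b,a+1)\Bigr).$$
Let $\rho(b,a)$ be the minimum of $\sum_i\omega(c_{i-1},c_i)$ over all chains $b=c_0<\dots<c_r=a$. Define
$$\mathrm{dist}(P_b,P_a)=\max_{b\le b'<a'\le a}\rho(b',a').$$
This function is monotone under inclusion of intervals and subadditive on adjacent intervals. So it is a metric. Its values are at most $\log(n+1)$.

**Proof of (i).** Both children of a fork of index $a\ge1$ are prefixes of forks of index $a-1$. On one of these children, $KG^{sq}$ exceeds its value at the fork by at least $1/4$. By induction, some $y\in A$ has $KG^{sq}(y)\ge k/4$.

**Proof of (iii).** Consider intervals $[b_1,a_1],\dots,[b_q,a_q]$ in $[0,k+1]$, with $1\le a_i-b_i\le L+1$ and $a_i\le b_{i+1}$. We claim that $A$ contains an $(N_1,\dots,N_q)$-tree with $N_i=\lceil2^{D(b_i,a_i)}\rceil$.

Put $a_0=0$. Let $y$ be $x$ or an $a_i$-relative of $x$. We show by induction on $i$ that $A$ contains an $(N_1,\dots,N_i)$-tree whose elements extend $f_{a_i}(y)$. For $i=0$ take $\{y\}$. If $N_i=1$, take the tree already found for $f_{a_{i-1}}(y)$.

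Otherwise $N_y(b_i,a_i)\ge N_i\ge2$. So $N_i$ nodes that are $b_i$-marked for $y$ branch off one sequence at different extensions of $f_{a_i}(y)$. Each of them is a prefix of $f_{b_i}(y')$, and hence of $f_{a_{i-1}}(y')$, for some $b_i$-relative $y'$ of $x$. The induction hypothesis applies to each $y'$, and the claim follows.

By the definition of the metric, there are non-overlapping intervals $[b_i,a_i]$ in $[0,k]$ such that
$$\mathrm{Var}_\lambda((1-\epsilon)P)\le\sum_i\varphi\bigl((1-\epsilon)\omega(b_i,a_i)\bigr).$$
At most $k/L$ of these intervals are longer than $L$, and they contribute $O(k)$. By (1) and (4), each other term is at most $\varphi(D(b_i,a_i+1))+2$.

The extended intervals $[b_i,a_i+1]$ with even $i$ do not overlap, and neither do those with odd $i$. Applying the claim to these two families gives the two trees.

**Proof of (ii).** For a prefix $u$ of an element of $B$, let $h(u)$ be the largest $a\le k$ such that $u\preceq f_a(y)$ for some $y\in B$. Clearly $h$ does not increase from a node to its child.

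Suppose that both children of $u$ have level $a$. They are prefixes of $f_a(y)$ and $f_a(y')$ for some $y,y'\in B$, where we may assume that $y'$ was enumerated first. Then $u$ is a candidate for $f_{a+1}(y)$. So this fork exists and extends $u$, and $h(u)\ge a+1$. Thus $h$ is a level function.

Fix a spine of level $a\ge1$ with first node $u_0$, and extend it to a sequence $\pi$ of length $n$. For $c<a$, let $S_c$ be the set of nodes $u$ of the spine for which some $y\in B$ has the following two properties:

- $f_{c+1}(y)\preceq u$;
- the child of $u$ off $\pi$ is $c$-marked for $y$.

Put $S_a=\emptyset$. We prove that, for $c<c'\le a$,
$$\#S_c+1\le2^{\omega(c,c')}(\#S_{c'}+1). \tag{5}$$

For each $u\in S_c$ choose a sequence $y_u$ as in the definition, and put $v_u=f_{c'+1}(y_u)$. Then $v_u\preceq u$. Divide $S_c$ into groups according to $v_u$, putting all $u$ with $v_u\preceq u_0$ into one special group.

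In any group, let $y$ be the last enumerated of the sequences $y_u$. All nodes of the group extend $f_{c'+1}(y)$. Their children off $\pi$ are $c$-marked for $y$, because all elements of $B$ have the same records. So the size of the group is at most
$$N_y(c,c'+1)\le2^{\omega(c,c')}-1 .$$

Now take a group other than the special one. Its node $v=v_u$ lies on the spine and differs from $\Lambda$. So $v$ is a fork, and $c'+1\le h(v)=a$. Moreover,
$$v\prec f_{c'}(y_u)\preceq f_{c+1}(y_u)\preceq u\prec\pi .$$
Hence $y_u$ and $\pi$ pass through the same child of $v$. The other child is $c'$-marked for $y_u$, by the definition of a fork. Therefore $v\in S_{c'}$. So there are at most $\#S_{c'}+1$ groups, and (5) follows.

Iterating (5) along an optimal chain gives $\#S_b+1\le2^{\rho(b,a)}$.

Finally, let $z$ be a child of level $b<a$ of a node $u$ of the spine. Then $z\preceq f_b(y)$ for some $y\in B$, and $f_{b+1}(y)\preceq u$ because $h(z)=b$. If $z$ is off $\pi$, it follows that $u\in S_b$. At most one such $z$ lies on $\pi$. So the number of these children is at most $\#S_b+1\le2^{\mathrm{dist}(P_b,P_a)}$. □

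### 5.2 Proof of Theorem 2

Put $\mu=\lceil\log M\rceil=O(\log^2L)$, and round all $U_t$ down to multiples of $\mu$. By (1), this changes the variations by $O(k\mu)$.

The colours are the $M$ types. The cuts $0=t_0<\dots<t_q=k$ of a type $\gamma$ are chosen to maximize
$$\sum_i\gamma\bigl([\max(U_{t_i}-U_{t_{i-1}},0)]\bigr).$$
Put $H(b,t)=\max(U_b,\dots,U_t)-U_b$. If $b$ is the last cut of $\gamma$ before $t$, define
$$m_\gamma(t)=2^{H(b,t)-H(b,t-1)} .$$
All these data are computed from $U$ and $n$, so $\kappa=O(k\log L+L)$.

The word of $\gamma$ has $\log N_i=H(t_{i-1},t_i)\ge\max(U_{t_i}-U_{t_{i-1}},0)$. If $\lambda$ has type $\gamma$, the choice of the cuts, together with (1) and (4), gives
$$\sum_i\varphi(\log N_i)\ge\mathrm{Var}^+_\lambda((1-\epsilon)U)-2k. \tag{6}$$

It remains to count starts on trunks. Let $p<p'$ be such that $U_s\le U_p$ for all $s$ with $p<s<p'$.

*Claim.* For $p\le s<p'$, the segment of a finished call of level $s$ contains at most one start of level $p$. It contains none if the colour of the call has a cut in $(p,s]$.

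We use induction on $s$. The claim is clear for $s=p$, and for closed calls with $s>p$. Consider an open call with $s>p$. A subcall can contribute only if its colour $\gamma$ has no cut in $(p,s-1]$. In that case $m_\gamma(s)=1$, because $U_s\le U_p$. So this subcall is the last one, and the call returns $\gamma$. Both parts of the claim follow.

Now consider a call of level $p'$. By the claim, only subcalls whose colour $\gamma$ has no cut in $(p,p'-1]$ put a start of level $p$ on its trunk, and each puts at most one. There are two cases.

- If $U_{p'}\le U_p$, all these colours have $m_\gamma(p')=1$. So the trunk contains at most one start of level $p$.
- If $U_{p'}>U_p$, they have $m_\gamma(p')\le2^{U_{p'}-U_p}$. So the trunk contains at most $M2^{U_{p'}-U_p}$ starts of level $p$.

Given $b<a$, let $b=p_0<\dots<p_r$ be the indices at which $U_b,\dots,U_a$ reaches a new strict maximum. Append $a$ to this list if $p_r<a$. The estimates above apply to each consecutive pair in the list.

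For $c<c'<a$, every start of level $c$ on a trunk of level $a$ lies on the trunk of a call of level $c'$ which itself starts on the given trunk. So the estimates multiply, and a trunk of level $a$ contains at most $M^r2^{H(b,a)}$ starts of level $b$.

Each new maximum exceeds the previous one by at least $\mu$. Hence $M^r\le2^J$, and we can take $Q=4^J$. Since $r\le a-b$, we can also take $d(b,a)=H(b,a)+(a-b)\mu$. By (1),
$$\mathrm{Var}_\lambda(d)\le\mathrm{Var}^+_\lambda(U)+O(k\mu).$$
The theorem follows from this inequality, (6) and Proposition 5. □

### 5.3 Proof of Proposition 6

The case $k=0$ is trivial. Otherwise, embed the points of $P$ isometrically in a normed space and join consecutive points by straight lines. For an interval $I\subseteq[0,k]$, let $|I|$ be the diameter of the corresponding arc. If the ends of $I$ are integers, this diameter is attained at two points of $P$. By continuity, $I$ can be split into two intervals of equal diameter, and each has diameter at least $|I|/2$.

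We define a continuous function $F$ on $[0,k]$ by successive subdivision. For each interval $I$ that arises, the values of $F$ at its ends differ by a number $\delta(I)$ with
$$12\delta(I)\le|I|\le96\delta(I).$$
Start with $I=[0,k]$ and $\delta(I)=|I|/12$, and apply the first of the following rules that fits.

- If $|I|\le1$, call $I$ *final* and make $F$ linear on it.
- If $|I|\le48\delta(I)$, split $I$ into two intervals of equal diameter. At the new point, let $F$ be the mean of its two end values.
- Otherwise, split $I$ into three intervals of diameter at least $|I|/4$. Let $F$ alternate between its two end values at the four resulting points.

These rules preserve the bounds on $\delta$. The process stops, because the curve has finite length and every new interval has diameter greater than $1/4$. On each interval $I$ of the subdivision, the oscillation of $F$ is exactly $\delta(I)$.

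We show that every interval $E$ satisfies
$$\frac{|E|-3}{576}\le\mathrm{osc}(F,E)\le|E|+1. \tag{7}$$
This is clear if $E$ lies in a final interval. Otherwise, the smallest interval of the subdivision that contains $E$ is split further, and this cuts $E$ into at most three pieces.

Let $E'$ be one of the pieces, and let $I'$ be the smallest interval of the subdivision that contains it. These two intervals have a common end. If $I'$ is final, then $|E'|\le1$ and $\mathrm{osc}(F,E')\le1/12$. If not, $E'$ contains the part of $I'$ at that end, and therefore
$$\frac{|E'|}{192}\le\frac{\delta(I')}2\le\mathrm{osc}(F,E')\le\delta(I')\le\frac{|E'|}3 .$$
Summing over the pieces proves (7).

Put $V_t=\lfloor F(t)-\min F\rfloor$ and $s_t=\lfloor\mathrm{dist}(P_{t-1},P_t)\rfloor$. Let $U$ be the concatenation of
$$(V_0,\dots,V_k),\qquad(V_k,\dots,V_0),\qquad(0,s_1,0,s_2,\dots,0,s_k).$$
By (7) and (1), each of the three parts has upward variation at most $\mathrm{Var}_\lambda(P)+O(k)$. In any partition of $U$, at most two terms join different parts, and each is at most $\mathrm{Var}_\lambda(P)+O(1)$. This proves the first inequality.

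Let $E$ be an interval with integer ends. Applying (7) to $E$ and to its unit subintervals gives
$$|E|\le1728\max\Bigl(\mathrm{osc}(V,E),\ \max_{[t-1,t]\subseteq E}s_t\Bigr)+O(1).$$
The maximum on the right is a rise of $U$ inside one of the three copies of $E$. Non-overlapping intervals $E$ give non-overlapping rises. By (1), the second inequality holds with $C=3456$. □
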